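# Which default conditions survive strong autocorrelation? Effect sizes in time series causal discovery with latent confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LPCMCI algorithm of Gerhardus and Runge counters the loss of recall in autocorrelated time series by adding known parents to every conditioning set. We ask whether this keeps the effect size of a true link away from zero as the autocorrelation $a$ tends to one, and which default conditions do. We study linear Gaussian processes with latent confounders, an acyclic summary graph and generic coefficients. Without default conditions, every link between two different series fades. A causal link can be protected without knowing any cross parents: the recent past of cause and effect suffices, and a disjoint-paths formula gives the exact number of lags of the effect. The required sample size then stays bounded as $a\to1$. The true parents also protect causal links, but a bidirected link among $N$ observed series can have effect size $O((1-a)^{2N-6})$ despite them. For memoryless latents, D-Sep sets repair this. Finally, LPCMCI can fail to learn the parents it needs. It misses the only cross link of a two-variable model with as many as $(1-a)^{-3}$ samples, however often it is iterated.

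## 1 Introduction

A constraint-based algorithm deletes a link as soon as one conditional independence test accepts. Its recall is therefore governed by the weakest dependence among the tests it runs, which Gerhardus and Runge [1] call the effect size of the link. They attribute the poor recall of SVAR-FCI [2] to effect sizes diminished by autocorrelation. Their algorithm LPCMCI learns parents early and uses them as default conditions, and their Theorem 1 shows that the true parents never lower the effect size and often raise it. That comparison leaves open whether both effect sizes tend to zero as autocorrelation grows.

The **contributions** of this paper concern four choices of default conditions: none (Theorem 1), the own past of the tested series (Theorem 2 and Corollary 1), the true parents (Theorem 3), and the parents that LPCMCI learns (Theorem 4). **Outline:** Sec. 2 gives the setting, earlier work and an example. Sec. 3 states the results and Sec. 4 discusses their scope. All proofs are in the Supplementary Material.

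## 2 Effect size near the unit root

### 2.1 Preliminaries

Consider the stationary process

$$V^j_t=a\,\chi_j V^j_{t-1}+\sum_{e:\,i\to j}c_e V^i_{t-\tau_e}+\eta^j_t,\qquad a=1-\varepsilon\in(0,1),\tag{1}$$

with finitely many series, independent noises $\eta^j_t\sim\mathcal N(0,\omega_j)$, and time series graph $\mathcal G$. A series is *persistent* if $\chi_j=1$ and *memoryless* if $\chi_j=0$. Observed series are persistent, and latent series may be of either kind. The cross edges $e$ have $i\ne j$ and lags $\tau_e\ge0$. They form the *summary graph*, which may have parallel edges. We assume it is acyclic, so that (1) is stationary for every $a<1$.

We fix $\theta=(c,\omega)$ and let $a\to1$. **All results hold for Lebesgue-almost every $\theta$**, and constants may depend on $\theta$.

The *window* $\mathbf W$ consists of the observed nodes at times $t-\tau_{\max},\dots,t$, and $\mathcal M$ is the maximal ancestral graph on it. We speak of edges of $\mathcal G$ and of links of $\mathcal M$. For links ending at time $t$, $\mathcal M$ agrees with the stationarified graph of [1], because separating sets can be restricted to ancestors and shifted forward.

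Throughout, $A=Y_{t-\tau}$ and $B=Z_t$, and $B$ is not an ancestor of $A$. A link between them is a *cross link* if $Y\ne Z$. A cross link is *causal* if $A\to B$ is an edge of $\mathcal G$. It is *direct* if it is causal or if $A$ and $B$ have a common latent parent.

Following eq. (2) of [1], the effect size under default conditions $D$ is

$$\mathcal E(D)=\min\{I(A;B\mid S):D\subseteq S\subseteq\mathbf W\setminus\{A,B\}\},$$

where $I=-\frac12\log(1-\rho^2)$ and $\rho$ is the partial correlation. The link **survives** under $D$ if $\liminf_{a\to1}\mathcal E(D)>0$. We write $\hat\rho$ and $\hat I$ for the ParCorr estimates from $T$ consecutive, centered samples.

### 2.2 Existing results

**Momentary conditional independence** conditions on the parents of both endpoints. Without latent variables, it gives coupling strengths that in suitable cases do not depend on autocorrelation [3, 4]. The **effect size theorems** of [1, 5] compare two minima for one fixed distribution. We know of no lower bound that is uniform in autocorrelation and allows latent confounders. The dependence of $\mathcal M$ on the window is studied in [6].

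**Genericity of faithfulness** [7, 8] does not provide such a bound. It concerns exact zeros in models with freely varying mechanisms. Here coefficients are shared across time, and $a$ approaches one particular boundary point.

Several ideas come from **econometrics**. Anchoring, defined below, is a finite-window form of cointegration [9], and our limiting precision matrices correspond to diffuse initial conditions [10]. The closest relative of Theorem 2 is lag augmentation [11, 12], which adds lags to a fully observed autoregression to restore the null distribution of Wald tests. Theorem 2 instead concerns power, for arbitrary further conditions and with hidden series. Disjoint-path formulas for generic Jordan and pole structures go back to [13, 14].

### 2.3 On depth and anchoring

For a set $J$ of series, let $r(J)$ be the largest number of persistent series covered by vertex-disjoint directed paths of the summary graph that end in $J$. Single vertices count as paths. The **depth** of series $j$ is $d_j=r(\{j\})$.

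A set $S$ **anchors** a node $B$ if $\operatorname{Var}(B\mid S)$ stays bounded as $a\to1$. A test loses all its effect size if its conditioning set anchors exactly one endpoint (Lemma S3).

### 2.4 Motivational example

Let

$$Y_t=aY_{t-1}+\eta^Y_t,\qquad Z_t=aZ_{t-1}+cY_t+\eta^Z_t.\tag{2}$$

The marginal correlation of $Y_t$ and $Z_t$ tends to $\pm1/\sqrt2$. The node $Y_{t-1}$ anchors $Y_t$ but not $Z_t$, and

$$\rho^2(Y_t,Z_t\mid Y_{t-1})\sim8\varepsilon^3$$

for every $c\neq0$. Adding $Z_{t-1}$ gives $I=\frac12\log(1+c^2\omega_Y/\omega_Z)$ for every $a$. So the parents of both endpoints protect the link, while the parent of the cause alone destroys it.

## 3 Default conditions under strong autocorrelation

### 3.1 No default conditions

**Theorem 1 (Every cross link fades).**

**1.)** If $\tau_{\max}\ge\max(d_Y,d_Z)$, every cross link has $\mathcal E(\emptyset)=O(\varepsilon)$.

**2.)** If the link is causal and $pa(A,\mathcal G)\subseteq\mathbf W$, then $I(A;B\mid pa(A,\mathcal G))=\Theta(\varepsilon^{2d_Z-1})$.

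### 3.2 The own past

**Theorem 2 (Exact number of default lags).**

**1.)** Let $A\to B$ be a causal link. Let $J$ be a set of observed summary-graph ancestors of $Z$ with $Y\in J$ and $Z\notin J$. Let $D\subseteq\mathbf W$ consist of

- the $m$ nodes of $Z$ immediately before $B$,
- the $n$ nodes of $Y$ immediately before $A$, where $n\ge d_Z-1$,
- a block of at least $d_j$ consecutive nodes of each other $j\in J$.

Then the link survives under $D$ **if and only if**

$$m\ \ge\ m^*:=r(J\cup\{Z\})-r(J).$$

Otherwise $\mathcal E(D)=O(\varepsilon)$. Always $1\le m^*\le d_Z$.

**2.)** Every direct link survives under any $D$ that contains the $\max(d_Y,d_Z)$ immediate predecessors of $A$ and of $B$ in their own series.

Persistent latent series are allowed, and the minimum in $\mathcal E(D)$ includes sets containing non-ancestors.

To illustrate the formula, take $J=\{Y\}$. In (2) we have $m^*=1$. Adding one persistent hidden confounder of $Y$ and $Z$ leaves $m^*=1$, since the past of $Y$ reveals its level. Adding two such confounders gives $m^*=2$. So does adding one persistent hidden cause of $Z$ alone, although it confounds nothing.

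The own past of a node consists of ancestors, and adding ancestors to a separating set preserves separation [1]. These defaults are therefore legitimate from the first test onward, before any link has been oriented.

**Corollary 1 (Sample size independent of autocorrelation).** Let $d\le\tau_{\max}$ bound the depths of the observed series. Call a test of a pair with $Y\ne Z$ *augmented* if it conditions on the $d$ predecessors of $A$ and of $B$, as far as they lie in $\mathbf W$. There is $\delta>0$ such that, as $a\to1$ and $T\to\infty$ **at any relative speed**:

**1.)** With probability tending to one, all augmented tests of all direct links with $\tau\le\tau_{\max}-d$ have $\hat I>\delta$.

**2.)** Every such pair that is non-adjacent in $\mathcal M$ has an augmented test with $\hat I\to0$ in probability.

Thus, for a given error probability, one sample size works for all $a$ close enough to one. This includes records far shorter than the correlation time $1/\varepsilon$.

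### 3.3 The true parents

Let $D_{pa}=pa(\{A,B\},\mathcal M)\setminus\{A,B\}$. Recall that $\text{D-Sep}(B,A)$ consists of the nodes joined to $B$ in $\mathcal M$ by a path within $an(\{A,B\})$ whose inner nodes are colliders. For a directed link it equals $pa(B,\mathcal M)$ [1].

We also need a name for links that do not arise merely from cutting off the window. Call two observed nodes *confounded* if some latent node reaches both along directed paths with latent interiors.

**Definition 1 (Intrinsic links).** A link is *intrinsic* if there are observed ancestors $C_0,\dots,C_k=B$ of $\{A,B\}$, with $k\ge0$, such that *i)* consecutive $C_i$ are confounded, and *ii)* $C_0$ is $A$ or is reached from $A$ along a directed path with latent or empty interior.

In other words, the link has an inducing path even when the entire observed past is available.

**Theorem 3 (What parents can and cannot do).**

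**1.)** A causal link with $\tau+d_Z\le\tau_{\max}$ survives under $pa(B,\mathcal M)\setminus\{A\}$, and hence under $D_{pa}$.

**2.)** Suppose the latent series are memoryless, the link is intrinsic, and $\tau_{\max}$ exceeds a bound depending only on $\mathcal G$ and the link. Then $\liminf_{a\to1}I(A;B\mid S)>0$ whenever

$$\text{D-Sep}(B,A)\setminus\{A\}\subseteq S\subseteq an(\{A,B\},\mathcal M)\setminus\{A,B\}.$$

**3.)** For every even $N\ge4$ there is a model with $N$ observed series, three memoryless latents and an intrinsic bidirected link for which $I(A;B\mid D_{pa})=O(\varepsilon^{2N-6})$, for every $\tau_{\max}\ge1$.

In the setting of part 2.), parents therefore suffice for all directed links, whereas bidirected links call for D-Sep sets.

Some room in the window is necessary. Let $Z_t$ have parents $Z_{t-1}$, $A=Y_{t-\tau_{\max}}$ and $L_t$, where $Y$ and the latent $L$ are independent persistent series and $\tau_{\max}\ge2$. The earlier $Z$-nodes anchor $B$ but not $A$, and they are the only other ancestors in the window. No default set of ancestors protects this link.

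### 3.4 Back to the motivational example: the learned parents

LPCMCI must discover its default conditions. Let its ParCorr tests accept independence when $|\hat\rho|\le\delta_T$, where $\delta_T\to0$ and $\sqrt T\delta_T\to\infty$. Such tests are consistent for each fixed $a$.

**Theorem 4 (Iteration need not find the parents).** Fix $\tau_{\max}\ge2$ and $k\ge0$, and run LPCMCI($k$), as specified in [1], on data from (2). Let $a\to1$ with $T\varepsilon\to\infty$ and $T=O(\varepsilon^{-3})$. Then the probability that $Y_t$ and $Z_t$ are adjacent in the output tends to zero.

The first pass deletes the link given $Y_{t-1}$. This removes the nodes needed to separate $Z$ from its own earlier past. The $Z$-nodes remain a clique, in which no rule places a tail. Every later pass thus starts with the parent of the cause alone and repeats the deletion. By Corollary 1, augmented tests retain the link along the same sequences.

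## 4 Discussion and future work

The main **strength** of own-past defaults is that they require only an upper bound on depth and the knowledge that the observed series are autocorrelated. They can be supplied to LPCMCI as background knowledge about ancestors.

The **limitations** are as follows. We assume linear Gaussian dynamics, no feedback between series, and a common coefficient $a$. The remark after the proof of Theorem 3 relaxes the last assumption for causal links. Corollary 1 covers direct links and non-adjacencies, and does not assert uniform recovery of the whole partial ancestral graph. Theorem 4 is asymptotic and is compatible with the gains reported in the simulations of [1].

**In future work** it remains to decide whether part 2.) of Theorem 3 holds with persistent latents, and whether all intrinsic links can be protected without knowledge of the graph.

# Supplementary material

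We use two standard graphical facts. First, d-separation in $\mathcal G$ implies conditional independence for (1) [15]. Second, $\text{D-Sep}(B,A)$ separates $B$ from the rest of $an(\{A,B\},\mathcal M)$, because it is the neighborhood of $B$ in the augmented graph of that ancestral set [16]. Faithfulness is never assumed.

## S1 Trends and limiting precision matrices

Let $z$ be the backshift operator. Then $V_t=H(z)\eta_t$ with

$$H_{ji}(z)=\sum_{\pi:\,i\to\cdots\to j}\frac{\prod_{e\in\pi}c_ez^{\tau_e}}{(1-az)^{w(\pi)}},$$

where $\pi$ runs over summary-graph paths and $w(\pi)$ counts the persistent series on $\pi$. This rational matrix is also defined at $a=1$.

The *trend* $[V^j_{t-k}]$ is the row vector $z^kH_{j\cdot}(z)$ modulo polynomial vectors. Let $\mathcal Q_J$ be the span of the trends of the nodes of the series in $J$. For a finite node set $W$, call $v\in\mathbb R^W$ *balanced* if $v^\top V_W$ has trend zero, that is, if it is a finite moving average of noises.

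**Lemma S1 (Trend spaces).** For all $a\le1$ close enough to one:

**1.)** $\dim\mathcal Q_J=r(J)$.

**2.)** A polynomial $f$ satisfies $f(z)[Z_t]\in\mathcal Q_J$ if and only if it is divisible by $(1-az)^{r(J\cup\{Z\})-r(J)}$.

**3.)** The trends of any $d_j$ consecutive nodes of series $j$ span $\mathcal Q_{\{j\}}$.

**4.)** The trends of a fixed finite node set have a rank that does not depend on $a$. Hence its balanced vectors have a basis continuous in $a$.

**Proof.** **1.)** Bring the rows $J$ of $H$ into Smith–McMillan form. Unimodular transformations preserve $\dim\mathcal Q_J$. By Cauchy–Binet they also preserve the largest pole order at $1/a$ among minors of all sizes. For a diagonal matrix, both numbers equal the sum of the pole orders of its entries. So they are equal in general.

By the Lindström–Gessel–Viennot lemma, a minor is the signed sum of the weights of the vertex-disjoint path systems from its columns to its rows. Its pole order is thus at most $r(J)$. Take the minor belonging to a system that attains $r(J)$. Distinct systems in it have distinct edge sets, so the coefficient of its pole of order $r(J)$ is a nonzero polynomial in $c$ at $a=1$. For almost every $c$ it is nonzero there, and by continuity nearby.

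**2.)** The quotient $\mathcal Q_{J\cup\{Z\}}/\mathcal Q_J$ is a cyclic $\mathbb R[z]$-module generated by $[Z_t]$. It is annihilated by a power of $1-az$, and part 1.) gives its dimension.

**3.)** Apply part 2.) with $J=\emptyset$, and note that $z$ is invertible modulo $(1-az)^{d_j}$.

**4.)** Substituting $z\mapsto z/a$ shows that the rank at $(a,c)$ equals the rank at $(1,(c_ea^{-\tau_e})_e)$. At $a=1$ the trends have coordinates polynomial in $c$. Their rank is therefore constant on an open set of full measure. ∎

Let $\mathcal C_W$ be the space of balanced vectors at $a=1$, and let $\nu(v)$ be the variance of the moving average given by $v\in\mathcal C_W$. Define the symmetric matrix $K_W$ by

$$x^\top K_Wx=\max_{v\in\mathcal C_W}\{2v^\top x-\nu(v)\}.\tag{S1}$$

If the rows of $M$ are a basis of $\mathcal C_W$ and $\Omega$ is the covariance matrix of their moving averages, then

$$K_W=M^\top\Omega^{-1}M.\tag{S2}$$

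Write $\Sigma_W$ and $\hat\Sigma_W$ for the population and sample covariance matrices of $V_W$.

**Lemma S2 (Limiting precision).** As $a\to1$, $\Sigma_W^{-1}\to K_W$. If also $T\to\infty$, at any relative speed, then $\hat\Sigma_W^{-1}\to K_W$ in probability.

**Proof.** We use $x^\top\Sigma^{-1}x=\max_v\{2v^\top x-v^\top\Sigma v\}$.

*Lower bound.* By Lemma S1, the maximizer $v$ in (S1) is a limit of vectors $v(a)$ that are balanced at $a$. Their moving averages have bounded order and convergent coefficients. Both their variances and their sample variances therefore tend to $\nu(v)$.

*Upper bound.* Let $\Sigma_n(a)$ be the covariance of the part of $V_W$ generated by the last $n$ time steps of noise. It is continuous at $a=1$ and positive definite for large $n$, and $\Sigma_W\succeq\Sigma_n(a)$.

As $n\to\infty$, $v^\top\Sigma_n(1)v$ increases to $\nu(v)$ on $\mathcal C_W$. Off $\mathcal C_W$ it increases to infinity, because some impulse response is then eventually a nonzero polynomial. The maximizers belonging to $\Sigma_n(1)$ are bounded. Passing to a limit point shows that $x^\top\Sigma_n(1)^{-1}x$ decreases to $x^\top K_Wx$. This proves the population claim.

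For the sample claim, it remains to show that $\hat\Sigma_W\succeq\Sigma_n(a)-o_P(1)\,\mathrm{Id}$ for fixed $n$, uniformly in $a$. We use a martingale and covering argument of the kind found in [17].

Index the samples by $s=1,\dots,T$ and condition on the noise up to time $-n$. For a unit vector $v$, write the centered sequence of values $v^\top V_W$ as $e+y+g$. Here $e_s$ comes from noise at times in $(s-n,s]$, and $y_s$ from times in $(-n,s-n]$. The remainder $g$ contains the older noise and the sample mean. It lies in a subspace $G\subseteq\mathbb R^T$ of dimension at most $|W|+1$, which is fixed under the conditioning.

Fix $v$ and $g\in G$, and put $u=y+g$. Grouped by the time of the noise in $e$, the sum $\langle e,u\rangle$ is a martingale with conditionally Gaussian increments. Its predictable variation is at most $C\|u\|^2$, with $C$ independent of $a$ and $T$. The exponential supermartingale gives

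$$P\big(2\langle e,u\rangle+\|u\|^2\le-\sqrt T\big)\le\exp\big(-\sqrt T/(2C)\big).$$

Impulse responses grow at most polynomially, uniformly in $a$. So for some $\kappa$, with probability tending to one, $\|e\|,\|y\|\le T^\kappa$ for all unit $v$. On this event, $2\langle e,u\rangle+\|u\|^2\ge0$ whenever $\|g\|>4T^\kappa$. Cover the other pairs $(v,g)$ by a net of mesh $T^{-2\kappa}$. It has polynomial size, and rounding to it changes the expression by $O(1)$. By a union bound,

$$\|e+y+g\|^2\ge\|e\|^2-O(\sqrt T)\quad\text{for all }v,g$$

with probability tending to one. Finally, $\|e\|^2/T-v^\top\Sigma_n(a)v\to0$ uniformly, by the law of large numbers for finite moving averages. ∎

Since $(\Sigma_{S\cup\{B\}}^{-1})_{BB}=1/\operatorname{Var}(B\mid S)$, the set $S$ anchors $B$ exactly when $[B]$ lies in the span of the trends of $S$. We also use

$$e^{2I(A;B\mid S)}=\frac{\operatorname{Var}(B\mid S)}{\operatorname{Var}(B\mid S,A)},\tag{S3}$$

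its version with $A$ and $B$ exchanged, and its sample analogue.

**Lemma S3 (Fading and genericity).** Fix $A,B,S$.

**1.)** If $S$ anchors exactly one of $A$ and $B$, then $I(A;B\mid S)=O(\varepsilon)$.

**2.)** If $\liminf_{a\to1}I(A;B\mid S)>0$ on a set of $\theta$ of positive measure, then this holds for almost every $\theta$.

**Proof.** Covariances are finite sums plus series of the form $\sum_kp(k)a^{2k}$ with polynomial $p$. So $\rho^2$ is rational in $(\varepsilon,\theta)$. Unless it vanishes identically, there is thus an integer $\gamma\ge0$ with $\rho^2=\Theta(\varepsilon^\gamma)$ for almost every $\theta$. This proves 2.).

For 1.), say that $S$ anchors $A$. Then $S\cup\{A\}$ does not anchor $B$, so no balanced vector on $S\cup\{A,B\}$ involves $B$. By Lemma S2, $\operatorname{Var}(A\mid S)$ and $\operatorname{Var}(A\mid S,B)$ have the same finite positive limit. Hence $I\to0$, so $\rho\equiv0$ or $\gamma\ge1$. ∎

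**Lemma S4 (Growth of variances).** Let $\zeta_i=\sum_{k\ge k_0}p_i(k)a^k\eta^j_{t-k}$ for finitely many polynomials $p_i$ of distinct degrees $n_i$. Suppose their coefficients converge as $a\to1$, the leading ones to nonzero limits. Then the covariance matrix of the $\varepsilon^{n_i+1/2}\zeta_i$ has a nonsingular limit. In particular, the variance of $\zeta_i$ given the others is $\Theta(\varepsilon^{-2n_i-1})$.

**Proof.** The covariances are Riemann sums in $x=\varepsilon k$. Their limit is the Gram matrix of nonzero multiples of the linearly independent functions $x^{n_i}e^{-x}$ in $L^2(0,\infty)$. ∎

## S2 Proofs

**Proof of Theorem 1.** **1.)** By acyclicity, and by the symmetry of $I$, we may assume that $Z$ is not a summary-graph ancestor of $Y$. Take $d_Y+1$ consecutive $Y$-nodes in the window that include $A$, and let $S$ be those other than $A$. The combination $(1-z)^{d_Y}Y$ is balanced and involves all of them, so $S$ anchors $A$. The trend of $B$ has a nonzero $\eta^Z$-component and the trends of $S$ have none. Now apply Lemma S3.

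**2.)** Put $S=pa(A,\mathcal G)$. The residual of $A$ is its own noise. So $\operatorname{Cov}(A,B\mid S)$ is $\omega_Y$ times the total effect of $A$ on $B$, which has a nonzero limit. It remains to show that $\operatorname{Var}(B\mid S)=\Theta(\varepsilon^{1-2d_Z})$.

The upper bound holds for $\operatorname{Var}(B)$ itself. For the lower bound, choose $i$ such that $H_{Zi}$ has a pole of order $d_Z$. Condition on all noises except $\eta^i_{t-k}$ with $k\ge k_0$, for a large fixed $k_0$. The remaining impulse response of $B$ is $p(k)a^k$ with $\deg p=d_Z-1$. Those of $S$ lie in the span of the $k^na^k$ with $n\le d_Z-2$, since their series have smaller depth. Lemma S4 gives the bound. ∎

**Proof of Theorem 2.** We begin with a lower bound on conditional variances. Let $\psi$ be a finitely supported function on the nodes that vanishes on $S$. Let $b_x$ be the noise value at $x$ obtained by substituting $\psi$ into (1). Adding $b$ to the noises adds $\psi$ to the nodes, and hence adds $\psi_B$ to the residual of $B$ given $S$. By Cauchy–Schwarz,

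$$\operatorname{Var}(B\mid S)\ \ge\ \psi_B^2\Big/\sum_{x\text{ at time}\le t}b_x^2/\omega_x.\tag{S4}$$

**1.)** Let $D_J$ be the part of $D$ outside the series $Z$. Since $d_Y\le d_Z-1$, its trends span $\mathcal Q_J$. We have $m^*\ge1$ because $\mathcal Q_J$ has no $\eta^Z$-component, and $m^*\le d_Z$ because $(1-az)^{d_Z}[B]=0$.

If $m<m^*$, then $D$ anchors $A$, but by part 2.) of Lemma S1 it does not anchor $B$. So $\mathcal E(D)=O(\varepsilon)$.

Now let $m\ge m^*$ and $S\supseteq D$. Split $\theta$ into the coefficient $c_0$ of $A\to B$, the coefficients $c_{\rm out}$ of the cross edges leaving $Z$, and the rest $\theta'$. Put

$$Z'_t=Z_t-\frac{c_0z^\tau}{1-az}Y_t,\qquad U=(1-az)^{m^*}Z'_t.$$

By acyclicity, the joint law of $U$ and $D_J$ does not depend on $c_0$ or $c_{\rm out}$. By Lemma S1, $[U]\in\mathcal Q_J$ for all $a$ near one, and the trends of $D_J$ span this space with constant rank. Subtracting from $U$ a combination of $D_J$, with coefficients continuous in $a$, thus leaves a finite moving average. So $\operatorname{Var}(U\mid D_J)$ is bounded.

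The difference $B-U$ is a linear function of $A$ and $D$. Therefore

$$\limsup_{a\to1}\operatorname{Var}(B\mid S,A)\le\limsup_{a\to1}\operatorname{Var}(B\mid D,A)\le\Gamma(\theta')<\infty.\tag{S5}$$

In (S4), take $\psi_A=1$, $\psi_B=c_0$ and $\psi=0$ elsewhere. Then $b_B=0$, and the successor of $B$ lies after time $t$. If all entries of $c_{\rm out}$ are smaller than $1/|c_0|$ in modulus, the remaining $b_x$ are bounded in terms of $\theta'$. This gives

$$\operatorname{Var}(B\mid S)\ge c_0^2/\Gamma'(\theta').\tag{S6}$$

The ratio (S3) thus has lower limit at least two when also $c_0^2>2\Gamma\Gamma'$. These conditions define a set of $\theta$ of positive measure. Apply Lemma S3 to each of the finitely many sets $S$.

**2.)** Causal links are covered by part 1.) with $J=\{Y\}$. Let instead $L_s$ be a common latent parent, and put $d=\max(d_Y,d_Z)$. For $S\supseteq D$,

$$\operatorname{Var}(B\mid S,A)\le\operatorname{Var}\big((1-az)^d(Z_t-Y_{t-\tau})\big),$$

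and the right side is a polynomial in $(a,\theta)$. In (S4), take $\psi=1$ at $A$, $B$ and $L_s$, $\psi=-a$ at $L_{s+1}$, and $\psi=0$ elsewhere.

Evaluate both bounds at the point where $L_s\to A$ and $L_s\to B$ have coefficient one and all other cross coefficients vanish. There the upper bound does not depend on $\omega_L$. Moreover $b$ is supported on the series $L$, so the lower bound is proportional to $\omega_L$. For large $\omega_L$, the ratio of the bounds exceeds two at $a=1$. Both bounds are continuous, so this persists on an open set of parameters. Lemma S3 completes the proof. ∎

**Proof of Corollary 1.** Every augmented conditioning set anchors $B$. By Lemma S2 and (S3), $\hat I$ then converges in probability to the finite limit of $I$. There are finitely many tests, so part 1.) follows from Theorem 2. For part 2.), extend a separating set by the predecessors. These are ancestors of $A$ or $B$, so the extended set still separates [1], and $I=0$ for all $a$. ∎

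**Proof of Theorem 3.** **1.)** Let $D$ be as in Theorem 2 with $J=\{Y\}$ and $m=n=d_Z$. It consists of ancestors of $B$ in the window. The set $pa(B,\mathcal M)$ separates $B$ from its other such ancestors. So if $S\cup\{A\}\supseteq pa(B,\mathcal M)$, then

$$\operatorname{Var}(B\mid S,A)\le\operatorname{Var}(B\mid pa(B,\mathcal M))\le\operatorname{Var}(B\mid D,A).$$

The bound (S6) holds for every $S$. Conclude from (S5) and (S6) as before.

**2.)** Put $W=an(\{A,B\},\mathcal M)$. For the sets $S$ in question,

$$\operatorname{Var}(B\mid S,A)=\operatorname{Var}(B\mid W\setminus\{B\}),\qquad\operatorname{Var}(B\mid S)\ge\operatorname{Var}(B\mid W\setminus\{A,B\}).$$

By Lemma S2, it suffices to show that $(K_W)_{AB}\ne0$ for almost every $\theta$.

*Eliminating the latents.* Write $x^\pm$ for the successor and predecessor of a node in its series. Since the latents are memoryless, substituting their equations gives, for every observed $x$,

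$$V_x=aV_{x^-}+\sum_y\Lambda_{xy}V_y+\xi_x.$$

Here $y$ is observed, and $\Lambda_{xy}$ sums the directed paths of cross edges from $y$ to $x$ with latent or empty interior. The term $\xi_x$ is $\eta_x$ plus a finite combination of latent noises. Write $\operatorname{Cov}(\xi)=\Omega_0+\Omega_1$, where the diagonal matrix $\Omega_0$ holds the observed noise variances. The entries of $\Omega_1$ are polynomials with nonnegative coefficients, homogeneous of degree one in the latent variances. They involve only edges leaving latent series, and they are nonzero for confounded pairs.

*A basis of $\mathcal C_W$.* Set $a=1$ and $t_0=t-\tau_{\max}$. For large $\tau_{\max}$, every observed series that contains an ancestor of $\{A,B\}$ meets $W$ in an interval starting at $t_0$. Let $W_0$ be the nodes of $W$ at time $t_0$. Their trends are linearly independent, because in a relation the own-noise pole of the last series in topological order could not cancel.

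Use $[x^-]=[x]-\sum_y\Lambda_{xy}[y]$ and induction over the topological order and backwards in time. It shows that every ancestor $y$ before $t_0$ has the same trend as a combination $\tilde V_y$ of $W_0$ whose coefficients are polynomial in $c$. Put $\tilde V_y=V_y$ for $y\in W$. The combinations

$$R_x=V_x-V_{x^-}-\sum_y\Lambda_{xy}\tilde V_y,\qquad x\in W\setminus W_0,$$

are balanced and triangular, so they form a basis of $\mathcal C_W$. By (S2), $(K_W)_{AB}$ is a rational function of $\theta$.

*Expansion at $c=0$.* There is a constant $\ell$, depending only on $\mathcal G$, such that $R_x$ involves only noises within $\ell$ time steps of $x$, and $R_x=\xi_x$ after time $t_0+\ell$. At $c=0$ we have $R_x=\eta_x$. So $\Omega-\Omega_0$ is banded in time and vanishes at $c=0$. Also, $B$ has no child in $W$, so it occurs only in $R_B$.

Expand $\Omega^{-1}$ in a Neumann series. Up to any fixed degree in $c$, and for all large $\tau_{\max}$, the series of $(K_W)_{AB}$ agrees with

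$$\phi(A)-\phi(A^+)-\sum_x\Lambda_{xA}\phi(x),\qquad\phi(x)=\sum_{k\ge0}(-1)^k\big[(\Omega_0^{-1}\Omega_1)^k\Omega_0^{-1}\big]_{xB}.\tag{S7}$$

These matrices are indexed by all observed ancestors of $\{A,B\}$, and $\phi=0$ on other nodes. The formal series (S7) does not depend on the window, so it suffices to show that it is nonzero.

*No cancellation.* We make three observations.

- In each $\phi(x)$, and in $\sum_x\Lambda_{xA}\phi(x)$, a monomial of degree $k$ in the latent variances always has sign $(-1)^k$.
- Every monomial of $\sum_x\Lambda_{xA}\phi(x)$ contains a cross edge leaving an observed series. No monomial of $\phi(A)$ or $\phi(A^+)$ does.
- The substitution $c_e\mapsto(-1)^{\tau_e}c_e$ multiplies $\phi(x)$ by $(-1)^{t-s}$, where $s$ is the time of $x$. So $\phi(A)$ and $\phi(A^+)$ share no monomial.

Thus nothing cancels in (S7). The sequence in Definition 1 contributes a monomial to $\phi(C_0)$, where $C_0=A$, $C_0=A^+$ or $\Lambda_{C_0A}\ne0$. Hence (S7) is nonzero.

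**3.)** Let $N=2n+2$. Take the observed chains

$$P^1\to\cdots\to P^n\to Z,\qquad Q^1\to\cdots\to Q^n\to Y,$$

and three memoryless latents with children $\{Y,P^1\}$, $\{P^1,Q^1\}$ and $\{Q^1,Z\}$. All cross edges have lag zero. The sequence $Y_t,P^1_t,Q^1_t,Z_t$ makes the link between $A=Y_t$ and $B=Z_t$ intrinsic, and neither endpoint is an ancestor of the other.

The nodes $Z_{t-1},P^n_t$ separate $B$ from its other observed ancestors, and symmetrically for $A$. Hence

$$S:=D_{pa}=\{Y_{t-1},Z_{t-1},P^n_t,Q^n_t\}.$$

Given $S$, we may replace $A$ and $B$ by $\xi_A$ and $\xi_B$. These are uncorrelated. Within $S$, $\xi_A$ is correlated only with $P^n_t$ and $\xi_B$ only with $Q^n_t$, and both covariances are independent of $a$. So $\operatorname{Cov}(A,B\mid S)$ is a constant times the $(P^n_t,Q^n_t)$ entry of $\Sigma_S^{-1}$.

Condition on all noises except the earlier ones of $P^1$. Then $Y_{t-1}$ and $Q^n_t$ are known, while $P^n_t$ and $Z_{t-1}$ have impulse responses of degrees $n-1$ and $n$. By Lemma S4, the diagonal entry of $\Sigma_S^{-1}$ at $P^n_t$ is $O(\varepsilon^{2n-1})$. The same holds at $Q^n_t$, and hence for the off-diagonal entry. Since $\operatorname{Var}(A\mid S)\ge\omega_Y$ and $\operatorname{Var}(B\mid S)\ge\omega_Z$, we obtain $I=O(\varepsilon^{4n-2})=O(\varepsilon^{2N-6})$. ∎

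**Remark (Unequal autocorrelations).** Part 2.) of Theorem 2 for causal links, and part 1.) of Theorem 3, also hold for coefficients $a_j=1-\kappa_j\varepsilon$ with fixed $\kappa_j>0$. Use $U=(1-z)^{d_Z-1}(1-a_Zz)Z'_t$. Its variance is bounded because $|1-z|\le2|1-a_jz|$ on the unit circle. The bound (S6) and the rationality argument are unchanged.

**Proof of Theorem 4.** Put $q=\tau_{\max}$. We first determine the outcomes of the relevant tests and then follow the algorithm.

*Step 1: sampling error.* Express the nodes from time $t-2q$ onward in the coordinates $\varepsilon^{1/2}Y_{t-2q}$, $\varepsilon^{3/2}Z_{t-2q}$ and the later noises. By Lemma S4, the covariance of these coordinates has a nonsingular limit. Their covariances at lag $h$ are $O((1+\varepsilon|h|)a^{|h|})$, so their sample covariances have errors $O_P((T\varepsilon)^{-1/2})$. Consequently $\hat\rho^2-\rho^2\to0$ in probability for every test.

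*Step 2: tests that accept.* Let $S$ be a nonempty set of $Y$-nodes before time $s$, the latest being $Y_u$. Test $Y_s$ against a $Z$-node, or against a $Y$-node before time $u$. We may replace $Y_s$ by $e=Y_s-a^{s-u}Y_u$, a finite sum of noises independent of $S$.

The multiple correlation of $e$ with the other variables in the test is zero in the second case. In the first it is $O(\varepsilon^{3/2})$, by Lemma S4. The sample covariance of $e$ with each coordinate from Step 1 has error $O_P(T^{-1/2})$. Indeed, $e$ has finite memory and is independent of earlier nodes, so only boundedly many lags contribute to the Gaussian fourth-moment formula.

A partial correlation is at most the multiple correlation in modulus. Hence $\hat\rho=O_P(T^{-1/2}+\varepsilon^{3/2})=O_P(T^{-1/2})$, and these tests accept with probability tending to one.

*Step 3: tests that reject.* For the following tests, $|\rho|$ has a positive limit:

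- (a) any pair, unconditionally;
- (b) two $Y$-nodes, given one $Z$-node or one $Y$-node earlier than both;
- (c) two $Z$-nodes, given one $Y$-node;
- (d) a $Y$-node and a $Z$-node, given one other $Z$-node;
- (e) two $Z$-nodes in the window, given any nonempty set of $Z$-nodes in the window and $Y$-nodes at times at most $t-q$.

For (a)–(d), use the coordinates of Step 1. To leading order, all $Y$-nodes equal one variable of size $\varepsilon^{-1/2}$, and all $Z$-nodes equal one of size $\varepsilon^{-3/2}$. These two have correlation $\pm1/\sqrt2$. Moreover, $Z_s-a^{s-u}Z_u$ is asymptotically $c(s-u)$ times the first of them. This settles every case except conditioning on an earlier $Y$-node in (b), where the limit is the positive correlation of a random walk.

For (e), let the $Z$-nodes involved have times $s_0<\dots<s_n$, and put

$$h_i=s_i-s_{i-1},\qquad\sigma_i=(Z_{s_i}-Z_{s_{i-1}})/h_i\qquad(1\le i\le n).$$

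If $Y$-nodes are involved, let $\sigma_0$ be $c$ times the latest one. The trend space has dimension two. So at $a=1$ the differences $u_i=\sigma_{i+1}-\sigma_i$, together with the successive differences of the $Y$-nodes, form a basis of the balanced combinations. The latter differences are independent of the $u_i$ and contain no $Z$-node, so they can be ignored in (S2).

The covariance matrix $\Omega$ of the $u_i$ is tridiagonal, with off-diagonal entries

$$c^2\omega_Y\beta_i-\omega_Z/h_{i+1},\qquad\beta_i\ge0.$$

It is positive definite even at $\omega_Z=0$, because $u_i$ contains $\eta^Y_{s_{i+1}}$ and no later noise. Evaluate the rational matrix (S2) formally at a small negative $\omega_Z$. Then $\Omega$ is positive definite and tridiagonal with positive off-diagonal entries, so $(\Omega^{-1})_{ii'}$ has strict sign $(-1)^{i+i'}$.

The coefficient of $Z_{s_j}$ in $u_i$ is zero or has sign $(-1)^{i+j+1}$, and every $Z$-node occurs in some $u_i$. All terms of a $Z$–$Z$ entry of (S2) thus have the same sign, and at least one is nonzero. The entry is therefore a nonzero rational function of $\theta$, which proves (e).

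There are finitely many tests. From now on we work on the event that they have the outcomes found in Steps 2 and 3. Its probability tends to one.

*Step 4: the first removals.* Consider a run of the ancestral removal phase (Algorithm S2 of [1]). Suppose it starts from the complete graph, either without tails or with only the tails $Y_{s-1}\to Y_s$.

Without tails, nothing is removed at conditioning size $p=0$, by (a). At $p=1$ the auto-links are tested first. The $Y$-links of lag at least two are removed, and the separating set at lag two is $\{Y_{t-1}\}$. The lag-one $Y$-link and all $Z$–$Z$ links remain.

Cross links are then processed by increasing lag. Each link between $Z_{t-\tau}$ and $Y_t$, with $\tau\ge0$, is removed because $Y_{t-1}$ is a candidate condition. Each link between $Y_{t-\tau}$ and $Z_t$, with $1\le\tau<q$, is removed because $Y_{t-\tau-1}$ is still adjacent to $Z_t$. By (d), the stored separating sets of these pairs consist of earlier $Y$-nodes.

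With the tails $Y_{s-1}\to Y_s$, the default conditions cause the same removals already at $p=0$.

In both cases, when the orientation rules are first called, the graph consists of the path of $Y$-nodes, the clique of $Z$-nodes, and one bridge between $Y_{t-q}$ and $Z_t$. In particular, $Y_t$ and $Z_t$ are non-adjacent.

*Step 5: no further parents are found.* The first call of the rules contains no collider rule, and $\mathcal R1'$ orients $Y_{s-1}\to Y_s$ if it is not already oriented.

Later tests of $Z$–$Z$ links condition on $Z$-nodes, on $Y_{t-q}$, or on a stored separating set of $Y_{t-q}$ and a $Z$-node. They reject by (a) and (e). So the clique remains.

Tails are placed only by $\mathcal R1'$, $\mathcal R4$, $\mathcal R8'$, $\mathcal R9'$ and $\mathcal R10'$. A tail on a $Z$–$Z$ link would have to be at its earlier node. The neighbors of that node are $Z$-nodes and are pairwise adjacent. Rules $\mathcal R1'$, $\mathcal R9'$ and $\mathcal R10'$ require two non-adjacent neighbors. Rules $\mathcal R4$ and $\mathcal R8'$ require an existing tail on another $Z$–$Z$ link. Hence no such tail appears.

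The bridge lies on no cycle, so only $\mathcal R1'$ could give it a tail. This would require a head at $Y_{t-q}$ on its link to $Y_{t-q+1}$, where a tail has already been placed.

The run therefore ends with no tails other than $Y_{s-1}\to Y_s$, and the next run starts as assumed in Step 4. By induction, each of the $k+1$ runs removes the link between $Y_t$ and $Z_t$. The final non-ancestral phase adds no links. ∎
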